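# The Cost of an Unknown Cutoff in Equal-Opportunity Ranking with Overlapping Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking can serve a human reviewer without knowing where the reviewer will stop. For disjoint groups, Rastogi and Joachims showed that this is compatible with equal opportunity: up to rounding, one ranking is fair at every prefix and as effective as the best fair selection of that size. We determine what remains of this guarantee when groups overlap, assuming known relevance probabilities and fairness in expectation.

The guarantee holds for all probabilities exactly when fairness to the groups already forces fairness to all their intersections. In general, the worst-case recall lost against the best fair selection for a known cutoff is exactly $1/e$, and the worst-case factor lost on $n$ candidates is $(1+o(1))\ln n/\ln\ln n$. Both are approached with two attributes that have many values.

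With $G$ groups from $t$ attributes, $3\le t\le G/2$, and no limit on $n$, the worst-case factor is $\Theta(G^2\log t)$. For two attributes it lies between $G-2$ and $O(G\log G)$, and it is $\Theta(G)$ if one attribute is binary.

Allowing group recalls to differ by a factor $1-\epsilon$ removes the dependence on $n$ and $G$. Against the same benchmark, the worst-case factor becomes $(1+o(1))\ln(1/\epsilon)$ as $\epsilon\to0$. Policies meeting all these upper bounds can be computed in polynomial time.

**Keywords:** ranking, fairness, intersectionality, disparate uncertainty, cost of opportunity

## 1 Introduction

Institutions that screen applicants usually owe fair treatment along several attributes at once. They also seldom know in advance how many applications their staff will read. In this paper, we show that these two facts conflict when the predictive model is more certain about some applicants than about others.

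Consider a college that wants to review the same share of the qualified applicants in every group. If the groups are disjoint, the Equal-Opportunity Ranking (EOR) of Rastogi and Joachims [1] achieves this by merging the groups' sorted lists. Up to rounding, the college would gain nothing by announcing its reviewing budget beforehand.

Now let the college protect both first-generation status and region. A small budget may be best spent on a few applicants about whom the model is certain. A large budget may be best spent on a different mix, which some of those early applicants would unbalance. A ranking cannot take them back. In the example of Section 3, starting with the best fair top 50 lowers the expected yield of a longer fair review from 150 qualified applicants to fewer than 93.

Intersectional group membership was left open in [1], which also conjectured an extension to non-binary relevance. We address both, taking the relevance probabilities as given. Our benchmark is always the best exactly fair randomized selection for a known cutoff. Our contributions are the following.

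- A **dichotomy**. A fair ranking policy that is optimal at every cutoff always exists if the group constraints force fairness to every intersection. For every other group structure, some relevance probabilities force a loss of a factor arbitrarily close to 2 (Theorem 4.1).
- The **exact worst-case cost** over all instances. It is $1/e$ in recall and $(1+o(1))\ln n/\ln\ln n$ as a factor. The $1/e$ loss persists when the ranking is granted any constant multiple of the benchmark's budget (Theorems 5.1 and 5.2).
- An **asymptotically optimal remedy**. With a relative tolerance $\epsilon\le1/e$ between group recalls, the factor is at most $\ln(1/\epsilon)/(1-\epsilon)$, which is tight as $\epsilon\to0$. Under a four-fifths rule on recalls, every group keeps more than 49% of the benchmark at every cutoff.
- **Bounds in the number of groups**, for unrestricted $n$. The worst-case factor is $1$ for one attribute, $\Theta(G)$ for two attributes of which one is binary, and $\Theta(G^2\log t)$ for $3\le t\le G/2$ attributes (Theorem 6.1). For two arbitrary attributes, a factor of $\log G$ separates our bounds.
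- An answer for **graded relevance**. If the lottery must be fair within each grade, the factor is unbounded already for two disjoint groups and grades $\{0,1,2\}$ (Proposition 6.2).

These losses come on top of the usual price of fairness, since the benchmark is itself fair. Under exact equal opportunity, every group bears them in full. They are worst-case statements: our hard instances have very unequal probabilities and group sizes, and we make no empirical claim about typical data.

## 2 Related Works

*Equal Opportunity in Rankings.* Equal opportunity was introduced for classification [2] and has been required of scores at all thresholds [3]. The closest work is [1], whose model, fairness axiom and costs we adopt. Its guarantees are for disjoint groups. Bachmat and Livni Navon [4] compare equal opportunity with unconstrained selection at a fixed capacity. We instead hold the fairness requirement fixed and measure the cost of not knowing the capacity.

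*Overlapping Groups.* Fairness to each attribute need not give fairness to intersections [5, 6]. In ranking, overlap is known to cause computational hardness [7] and uneven utility losses within groups [8], while laminar families are more tractable [9]. These ranking works optimize one objective for the whole list. The obstacle we study concerns all cutoffs simultaneously, and it remains with randomization and unlimited computation.

*Optimization under an Unknown Budget.* Nested solutions have been studied for flows [10] and for a broad class of subadditive objectives that admit constant ratios [11]. The latter bounds do not apply here, because a union of fair selections need not be fair.

Several of our tools come from elsewhere. The weight $d\tau/\tau$ and the constant $1/e$ appear in one-way trading [12] and prior-free pricing [13]. Our count of scales adapts a lemma of Goemans reported in [14]. Our doubling sequence follows Goldmann's Fourier example for that lemma (see [14, 15]), which is related to coin weighing [16]. The set-family argument for two attributes is inspired by [15], and our rounding uses the Beck–Fiala method [17].

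## 3 Inefficiency due to Overlapping Groups in Rankings

As in [1], each of $n$ candidates has an unknown binary relevance and a known probability $p_i\in(0,1]$ of being relevant. A reviewer reads the ranking down to a cutoff $k$ that the ranking does not know. We allow $t$ attributes, each of which partitions the candidates into groups, with $G$ groups in total. A *cell* is a combination of one value from each attribute.

### 3.1 Illustrative Example

| | Rural | Urban |
|---|---|---|
| **First-generation** | 30 with $p=1$ and 17,000 with $p=0.01$ | 1,000 with $p=0.1$ |
| **Continuing-generation** | 1,000 with $p=0.1$ | 100 with $p=1$ |

The first row and first column each contain 300 relevant candidates in expectation. The second row and second column each contain 200.

For $k=50$, the best fair selection takes 30 certain candidates from the upper left and 20 from the lower right. Every group gets 10% of its relevant candidates reviewed. For $k=1230$, one fair selection takes the 30 certain candidates from the upper left and 600 candidates from each off-diagonal cell. Every group gets 30%, and 150 relevant candidates are found.

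No ranking does both. Let $y_{ab}$ be the expected number of relevant candidates selected from cell $(a,b)$. Giving every group the share $\tau$ forces
$$y_{11}=100\tau+y_{22},\qquad y_{12}=y_{21}=200\tau-y_{22}.$$
The upper left cell needs at least $100y_{11}-2970$ reviews, so the whole selection needs at least $14000\tau+81y_{22}-2970$. After an optimal top 50 we have $y_{22}\ge20$. Then 1230 reviews find only $500\tau<93$ relevant candidates.

### 3.2 Treating Cells as Groups

One could run EOR with the cells as disjoint groups. This enforces a stronger requirement, and it can give up almost all recall.

Put one certain candidate in each diagonal cell of a $2\times2$ table, and $N$ candidates with $p=1/N^2$ in each other cell. Selecting the two certain candidates gives all four groups recall $N/(N+1)$. Equalizing the four cells with two reviews gives recall at most $1/N$.

## 4 Equality of Opportunity with Overlapping Groups

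### 4.1 Fairness and Cost

A *selection* $x\in[0,1]^n$ gives each candidate's probability of being reviewed. Its size is $|x|=\sum_i x_i$. The recall of group $g$ is
$$R_g(x)=\frac{\sum_{i\in g}p_ix_i}{nRel(g)},\qquad nRel(g)=\sum_{i\in g}p_i .$$
The overall recall $R(x)$ is defined in the same way over all candidates. The costs of [1] to group $g$ and to the principal are $1-R_g$ and $1-R$.

A ranking policy is a distribution over rankings. Its top-$k$ selections satisfy
$$\mathbf 0=x^0\le x^1\le\dots\le x^n=\mathbf 1,\qquad |x^k|=k. \tag{1}$$
Conversely, (1) makes the matrix $(x_i^k-x_i^{k-1})$ doubly stochastic, so the Birkhoff–von Neumann theorem turns it into a policy.

**Definition 4.1 (Fairness).** A selection is *fair* if all $R_g(x)$ are equal, in which case they equal $R(x)$. It is *$\delta$-fair* if they differ by at most $\delta$. It is *$\epsilon$-balanced* if $\min_gR_g(x)\ge(1-\epsilon)\max_gR_g(x)$. A policy has one of these properties if every $x^k$ has it.

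For disjoint groups, the first two notions are the EOR axiom and the $\delta$-EOR criterion of [1].

**Definition 4.2 (Cost of an Unknown Cutoff).** Let $R^*(k)$ be the largest recall of a fair selection of size at most $k$. The *regret* and the *ratio* of a policy are
$$\max_k\big(R^*(k)-R(x^k)\big)\qquad\text{and}\qquad \max_{k\ge1}\frac{R^*(k)}{R(x^k)} .$$
The *price* of an instance is the smallest ratio of a fair policy.

### 4.2 When One Ranking Is Enough

For a set $\mathcal C$ of cells, let $A$ be the 0/1 membership matrix with a row for each group and a column for each cell. When all these cells are occupied, fairness to the groups forces equal recall in all cells exactly if the columns of $A$ are linearly independent.

**Theorem 4.1 (Dichotomy).** If the columns of $A$ are linearly independent, every instance whose cells lie in $\mathcal C$ has price 1. Otherwise, the supremum of the price over these instances is at least 2. For the four cells of two binary attributes, it is exactly 2.

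*Proof Sketch:* A linear dependence gives two ways to meet the same group totals. We make one of them cheap but reliant on a scarce set of well-predicted candidates, which the other also needs. The full proof is in Appendix A.2. ∎

## 5 Computing Fair Rankings for All Cutoffs

All our constraints are linear in the variables of (1). The best policy for a given instance can therefore be found in polynomial time.

> **Algorithm 1**
> 1. Compute $R^*(k)$ for each $k$ by linear programming.
> 2. Over all sequences (1) that are fair (or $\epsilon$-balanced), solve one more linear program. Either minimize the regret, or maximize $\alpha$ subject to $R_g(x^k)\ge\alpha R^*(k)$ for all $g$ and $k$.
> 3. Sample a ranking from the policy, or round it by Proposition 5.3.

It remains to bound how good this policy is. Let $\kappa=nR^*(1)$ be the advantage of the best fair selection over the uniform lottery at $k=1$. It is at most $n$, and at most the ratio of the largest $p_i$ to the average $p_i$.

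**Theorem 5.1 (Cost Guarantees).** Every instance has

- **(a)** a fair policy with regret at most $1/e$;
- **(b)** a fair policy with ratio at most $L$, for any positive integer $L$ with $L^L\ge\kappa$;
- **(c)** for each $0<\epsilon\le1/e$, an $\epsilon$-balanced policy with $R_g(x^k)\ge\frac{1-\epsilon}{\ln(1/\epsilon)}R^*(k)$ for all $g$ and $k$.

The three policies may differ.

*Proof Sketch:* We add up the optimal selections for increasing recall levels. Exact fairness is preserved if the weights total at most one, since then no review probability exceeds one. With a tolerance, we use more weight and truncate at one. Only the contribution of the earliest selections can be lost. See Appendix A.3. ∎

Parts (a) and (b) hold for any requirement given by linear inequalities that $\mathbf 0$ and $\mathbf 1$ satisfy, with $R^*$ defined by the same requirement. This includes linear within-group constraints.

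**Theorem 5.2 (Matching Lower Bounds).** The following hold for instances with two attributes and no limit on the number of groups.

- **(a)** For every $\eta>0$ and integer $M\ge1$, there are an instance and a $\delta>0$ such that every $\delta$-fair policy has $R(x^{Mk})\le R^*(k)-1/e+\eta$ for some $1\le k\le n/M$.
- **(b)** The supremum of the price over instances with at most $n$ candidates is $(1+o(1))\ln n/\ln\ln n$.
- **(c)** As $\epsilon\to0$, there are instances on which every $\epsilon$-balanced policy has ratio at least $(1-o(1))\ln(1/\epsilon)$.

*Proof Sketch:* We build a table in which each group must be balanced either through one shared scarce cell or through a cell of its own. A group's own cell is so uncertain that it becomes useful only at a large cutoff. Early recall thus consumes the scarce cell permanently. One inequality describing this tradeoff gives all three parts. See Appendix A.4. ∎

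A decision that is made only once calls for a single ranking. As in [1], let $\delta_{max}=\max_g\max_{i\in g}p_i/nRel(g)$.

**Proposition 5.3 (A Single Ranking).** From any policy, one can compute in polynomial time a ranking $\sigma$ such that, for all $g$ and $k$,
$$|R_g(\sigma_k)-R_g(x^k)|\le4(t+1)(\lceil\log_2n\rceil+1)^2\,\delta_{max}.$$

The proof is in Appendix A.5. Slack of this size does not avoid Theorem 5.2(a). If we replace every candidate by many copies, the slack tends to zero. Averaging over copies then turns any $\delta$-fair ranking into a $\delta$-fair policy for the original instance.

## 6 Extension to $G$ Groups and to Graded Relevance

The hard instances above use more groups as $n$ grows. This is necessary, because the price is bounded by a function of the group structure alone.

**Theorem 6.1 (Price in the Number of Groups).** Consider instances with at most $G$ groups and any number of candidates.

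- **(a)** With at most $t$ attributes, where $3\le t\le G/2$, the supremum of the price is $\Theta(G^2\log t)$.
- **(b)** With two attributes, one of which has at most $m$ values, where $m\ge2$ and $G\ge4$, the supremum is at least $G-2$ and at most $O(G\min\{m,\log G\})$.

*Proof Sketch:* Adding optimal selections overloads a cell only if its share passes through many scales. We show that the number of scales is bounded independently of the probabilities. For the lower bound in (a), a constant fraction of the groups forms an amplifier with $\Omega(G\log t)$ settings. Then $\Omega(G)$ smaller groups each pass through all these settings in turn. See Appendix B. ∎

Now let relevance take grades $0,1,\dots,h$, with a known distribution for each candidate. Recall counts all positive grades. The uniform lottery reviews the same fraction of each group's grade-$a$ candidates, for every $a\ge1$. We call a selection with this property *grade-fair*, and define regret and price with respect to it. The weaker requirement of equal shares of total expected grade is already covered by [1], after replacing $p_i$ with the rescaled expected grade.

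**Proposition 6.2 (Graded Relevance).** For two disjoint groups under grade-fairness, the price is unbounded already for $h=2$. If $h$ is unrestricted, the supremum of the smallest achievable regret is exactly $1/e$.

The proof is in Appendix C.

## 7 Conclusion

With disjoint groups, equal opportunity can be provided without knowing the reviewer's budget at essentially no extra cost. We characterized the group structures for which this remains true, and determined the worst-case cost when it does not. A fixed relative tolerance makes the loss a constant factor for any number of candidates and groups.

Two questions remain open. We do not know whether the price for two arbitrary attributes is $O(G)$, or whether the logarithms in Proposition 5.3 can be removed.

## 8 Ethical Considerations

Fairness to each attribute can leave an intersection with no reviews at all, as in Section 3.2. An intersection that needs protection should be listed as a group, which our model allows by adding a binary attribute. Our results describe what each choice of groups and tolerance can cost, and they do not say which choice is right. Like [1], we assume calibrated probabilities and unbiased review.

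## References

[1] R. Rastogi and T. Joachims. Fairness in ranking under disparate uncertainty. EAAMO 2024. arXiv:2309.01610.

[2] M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. NeurIPS 2016.

[3] P. Nandy et al. Achieving fairness via post-processing in web-scale recommender systems. arXiv:2006.11350.

[4] E. Bachmat and I. Livni Navon. Fairness in limited resources settings. arXiv:2602.23026.

[5] M. Kearns, S. Neel, A. Roth and Z. S. Wu. Preventing fairness gerrymandering. ICML 2018.

[6] F. Yang, M. Cisse and S. Koyejo. Fairness with overlapping groups. arXiv:2006.13485.

[7] L. E. Celis, D. Straszak and N. K. Vishnoi. Ranking with fairness constraints. ICALP 2018.

[8] K. Yang, V. Gkatzelis and J. Stoyanovich. Balanced ranking with diversity constraints. IJCAI 2019.

[9] S. Gorantla, A. Mehrotra, A. Deshpande and A. Louis. Sampling individually-fair rankings that are always group fair. arXiv:2306.11964.

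[10] J. Hartline and A. Sharp. Incremental flow. *Networks*, 2007.

[11] A. Bernstein, Y. Disser and M. Groß. General bounds for incremental maximization. arXiv:1705.10253.

[12] R. El-Yaniv, A. Fiat, R. M. Karp and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.

[13] D. Bergemann and K. Schlag. Pricing without priors. *Journal of the European Economic Association*, 2008.

[14] T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, 1998.

[15] M. X. Goemans, S. Gupta and P. Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. IPCO 2017.

[16] B. Lindström. On a combinatorial problem in number theory. *Canadian Mathematical Bulletin*, 1965.

[17] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 1981.

## A Proofs

### A.1 Notation and Two Lemmas

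Let $C(\tau)$ be the least size of a fair selection with recall $\tau$. It is convex and $C(0)=0$, so $C(\tau)/\tau$ is nondecreasing. Also $C(R^*(k))\le k$.

The *mass* that $x$ selects from cell $c$ is $y_c=\sum_{i\in c}p_ix_i$. Let $\mu$ be the mass vector of $\mathbf 1$, and put
$$b=A\mu,\qquad P=\{v\ge0:Av=b\}.$$
The set $P$ is a polytope, and $x$ is fair with recall $\tau$ exactly when $Ay=\tau b$.

The smallest selection with given masses $0\le y\le\mu$ takes candidates in decreasing order of $p_i$ within each cell. With ties broken in a fixed way, this selection is monotone in $y$. Its size is $\sum_c\phi_c(y_c)$, where each $\phi_c$ is convex and increasing with $\phi_c(0)=0$. We identify $y$ with this selection when constructing policies.

**Lemma A.1 (Chains).** Let $\mathcal F\subseteq[0,1]^n$ be closed and convex with $\mathbf 0,\mathbf 1\in\mathcal F$. Let $\mathcal Z\subseteq\mathcal F$ be totally ordered coordinatewise. Then some policy has all $x^k\in\mathcal F$, and $x^k\ge z$ whenever $z\in\mathcal Z$ and $|z|\le k$.

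*Proof.* Add $\mathbf 0$ and $\mathbf 1$ to $\mathcal Z$ and take the closure, which is still totally ordered. Fill each gap with a line segment. The result is a nondecreasing path in $\mathcal F$ parametrized by size. Let $x^k$ be its point of size $k$. ∎

**Lemma A.2 (Bottleneck).** Let $E_1\subseteq\dots\subseteq E_L$ be sets of cells, let $Q\in E_1$, and let $b$ be a vector indexed by groups. Suppose that every
$$q_j=\min\{v_Q: v\ge0,\ Av=b,\ \operatorname{supp}v\subseteq E_j\}$$
is finite and positive, and put $q_{L+1}=0$. Then the supremum $\rho$ of the price over instances with cells in $E_L$ satisfies
$$\rho\ge\sum_{j=1}^L(1-q_{j+1}/q_j).$$

*Proof.* Let $v^j$ attain $q_j$, and put $\mu=\frac1L\sum_jv^j$. Scale $b$ so that $\mu\le\mathbf 1$, and discard cells of zero mass. Let $u=q_L/(2L)$ and $\tau_j=u/q_j$. Then $u<\mu_Q$ and $\tau_jv^j\le\mu$.

Take a large integer $\Lambda$. A cell $c\ne Q$ that first appears in $E_j$ gets $\Lambda^j$ identical candidates of total mass $\mu_c$. Cell $Q$ gets one candidate of mass $u$, and $\Lambda^{L+1}$ identical candidates of total mass $\mu_Q-u$. Put $k_j=|E_L|\Lambda^j$. The masses $\tau_jv^j$ need at most $k_j$ reviews, so $R^*(k_j)\ge\tau_j$.

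For each $\Lambda$, take a fair policy with ratio at most $\rho$. Along a subsequence $\Lambda\to\infty$, its masses at $k_1,\dots,k_L$ converge to vectors $y^1\le\dots\le y^L$ with
$$Ay^j=r_jb,\qquad r_j\ge\tau_j/\rho,\qquad \operatorname{supp}y^j\subseteq E_j,\qquad y^L_Q\le u.$$
Set $y^0=0$ and $r_0=0$. The increment $y^j-y^{j-1}$ is nonnegative and supported on $E_j$, so its $Q$-coordinate is at least $(r_j-r_{j-1})q_j$. Hence
$$u\ge\sum_j(r_j-r_{j-1})q_j=\sum_jr_j(q_j-q_{j+1})\ge\frac u\rho\sum_j\Big(1-\frac{q_{j+1}}{q_j}\Big).\qquad∎$$

### A.2 Proof of Theorem 4.1

If the columns are independent, the fair mass vectors are exactly $\tau\mu$. They form a chain, so Lemma A.1 gives price 1.

Otherwise, let $d=d^+-d^-$ be a nonzero kernel vector of $A$ with minimal support. Its entries sum to zero. Its positive part contains at least two cells, since a 0/1 vector is not a convex combination of other 0/1 vectors.

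Let $Q$ be one of these cells. For $\eta>0$, put $v=d^++\eta\mathbf 1_Q$ and $b=Av$. The nonnegative solutions of $Av'=b$ supported on $\operatorname{supp}d$ are exactly $v-sd$ for $0\le s\le1$. With $E_1=\operatorname{supp}d^+$ and $E_2=\operatorname{supp}d$, we get $q_1=d_Q+\eta$ and $q_2=\eta$. Lemma A.2 and $\eta\to0$ give the lower bound 2.

For two binary attributes, $P$ is a possibly degenerate segment with endpoints $v,w$. Write the optimal masses for cutoff $k$ as $\alpha_kv+\alpha'_kw$, with nonnegative coefficients summing to $R^*(k)$. Define
$$y^k=\tfrac12\big(\max_{i\le k}\alpha_i\big)v+\tfrac12\big(\max_{i\le k}\alpha'_i\big)w .$$
This is the average of two fair mass vectors, each at most $\mu$ and of size at most $k$. So the $y^k$ form a fair chain with size at most $k$ and recall at least $R^*(k)/2$. Lemma A.1 completes the proof. ∎

### A.3 Proof of Theorem 5.1

Let $s(\tau)$ be a fair selection with recall $\tau$ and size $C(\tau)$. We choose it piecewise linear in $\tau$ by interpolating between the breakpoints of $C$. In each part we construct a chain and apply Lemma A.1.

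**(a)** For $1/e\le T\le1$, put
$$z(T)=\int_{1/e}^Ts(\tau)\frac{d\tau}\tau .$$
The total weight is at most 1, so $z(T)$ is a fair selection. Its recall is $T-1/e$, and its size is at most $\int_0^TC(\tau)\,d\tau/\tau\le C(T)$. Take $T=R^*(k)$. If $R^*(k)<1/e$, there is nothing to prove.

**(b)** The function $f(k)=R^*(k)/k$ is nonincreasing, and $f(n)=f(1)/\kappa$. For $j=1,\dots,L$, let $k_j$ be the largest cutoff with $f(k_j)\ge f(1)L^{-j}$. Then $k_L=n$. Put
$$s_j=s(R^*(k_j)),\qquad z_j=\frac1L\sum_{i\le j}s_i,$$
and use the polygonal path through $\mathbf 0,z_1,\dots,z_L$.

Given $k$, let $j$ be the least index with $k\le k_j$, so that $f(k)\le f(1)L^{1-j}$. If $|z_j|\le k$, then $R(x^k)\ge R^*(k_j)/L\ge R^*(k)/L$. Otherwise, the point of size $k$ on the path is a nonnegative combination of $s_1,\dots,s_j$. Each of these has recall at least $f(1)L^{-j}$ per unit size. Thus $R(x^k)\ge kf(1)L^{-j}\ge R^*(k)/L$.

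**(c)** Let $\lambda=\ln(1/\epsilon)\ge1$. For $0<T\le1$, define coordinatewise
$$z(T)=\min\Big\{\mathbf 1,\ \frac1\lambda\int_0^Ts(\tau)\frac{d\tau}\tau\Big\}.$$
Its size is at most $C(T)$, and every group has recall at most $T/\lambda$. The part of the integral over $[\epsilon T,T]$ has total weight 1 after division by $\lambda$, so it is at most $z(T)$. Hence every group has recall at least $(1-\epsilon)T/\lambda$. The chain therefore lies in the closed convex set of $\epsilon$-balanced selections. Take $T=R^*(k)$. ∎

### A.4 Proof of Theorem 5.2

**The instance.** Fix $H\ge1$, integers $M\ge1$ and $\Lambda\ge3M$, and levels $0<\tau_1<\dots<\tau_L\le H/(H+1)$. With the convention $1/\tau_{L+1}=0$, put
$$\beta_j=\tau_1\Big(\frac1{\tau_j}-\frac1{\tau_{j+1}}\Big),\qquad \Sigma=\sum_{j=1}^L\Big(1-\frac{\tau_j}{\tau_{j+1}}\Big),\qquad \gamma=\frac{3M}\Lambda .$$
Then $\sum_{i\ge j}\beta_i=\tau_1/\tau_j$, $\sum_j\beta_j=1$ and $\sum_j\beta_j\tau_j=\tau_1\Sigma$. Let
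$$N_0=\lceil(3L+3)/\tau_1\rceil,\qquad N_j=\Lambda^jN_0,\qquad N_*=\lceil N_L/\tau_1\rceil.$$

Both attributes take values in $\{1,\dots,L,\mathsf a,\mathsf o\}$. We call their groups rows and columns. Each mass below is shared equally by the stated candidates, in a unit small enough that all $p_i\le1$.

| Cell | Mass | Candidates |
|---|---|---|
| $(j,j)$ | $H\beta_j$ | 1 |
| $(j,\mathsf a)$ and $(\mathsf o,j)$ | $\beta_j$ each | 1 each |
| $(j,\mathsf o)$ | $\beta_j$ | $N_j$ |
| $(\mathsf a,\mathsf a)$ and $(\mathsf o,\mathsf o)$ | $H$ each | 1 each |
| $(\mathsf a,\mathsf o)$, first part | $\tau_1$ | 1 |
| $(\mathsf a,\mathsf o)$, second part | $1-\tau_1$ | $N_*$ |

Row $j$ has mass $(H+2)\beta_j$, and column $j$ has mass $(H+1)\beta_j$. Row $\mathsf a$, row $\mathsf o$ and column $\mathsf a$ each have mass $H+1$. Column $\mathsf o$ has mass $H+2$.

**The benchmark.** For $\tau=\tau_j$, select the following masses:

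- $\tau\beta_i$ from $(i,\mathsf o)$ for $i<j$, and from $(i,\mathsf a)$ for $i\ge j$;
- $\tau(H+1)\beta_i$ from $(i,i)$ for all $i$;
- $\tau_1$ from the first part of $(\mathsf a,\mathsf o)$;
- $\tau(H+1)-\tau_1$ from $(\mathsf a,\mathsf a)$, and $\tau(H+1)$ from $(\mathsf o,\mathsf o)$.

These masses are available because $\tau(H+1)\le H$, and every row and column has recall $\tau$. The size is at most $3L+3+\tau_j\sum_{1\le i<j}N_i\le2\tau_jN_{j-1}$. Therefore
$$R^*(k_j)\ge\tau_j\qquad\text{for}\qquad k_j=\lceil2\tau_jN_{j-1}\rceil\le3\tau_jN_{j-1}.$$
Note that $Mk_j\le\gamma\tau_jN_j\le n$.

**The tradeoff.** Take any policy. At cutoff $Mk_j$, let $y^j$ be its masses, $r_j$ its overall recall, and $\delta_j$ the largest difference between group recalls. Subtracting column $j$ from row $j$ gives
$$y^j_{j\mathsf a}+y^j_{j\mathsf o}-y^j_{\mathsf oj}\ge\beta_j\big(r_j-(H+2)\delta_j\big).$$
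Subtracting row $\mathsf a$ from column $\mathsf a$ at the last cutoff gives
$$\sum_jy^L_{j\mathsf a}\le y^L_{\mathsf{ao}}+(H+1)\delta_L .$$
The budgets imply $y^j_{j\mathsf o}\le\gamma\tau_j\beta_j$ and $y^L_{\mathsf{ao}}\le(1+\gamma)\tau_1$. Since $y^j_{j\mathsf a}\le y^L_{j\mathsf a}$, we obtain
$$\sum_j\beta_j\big(r_j-(H+2)\delta_j\big)\le\tau_1(1+\gamma+\gamma\Sigma)+(H+1)\delta_L. \tag{2}$$
If the levels are geometrically spaced between fixed endpoints, then $\Sigma\to1+\ln(\tau_L/\tau_1)$ as $L\to\infty$.

**(a)** For a $\delta$-fair policy, (2) gives
$$\max_j(\tau_j-r_j)\ge\tau_1(\Sigma-1-\gamma-\gamma\Sigma)-(2H+3)\delta .$$
Use geometric levels with $\tau_L=H/(H+1)$ and $\tau_1=\tau_L/e$. Take $H$, $L$ and $\Lambda$ large, and then $\delta$ small. The right side then exceeds $1/e-\eta$.

**(b)** The upper bound follows from Theorem 5.1(b) and $\kappa\le n$. For the lower bound, take
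$$H=M=1,\qquad K=\lceil\ln L\rceil,\qquad \tau_j=K^{j-L}/2,\qquad \Lambda=KL.$$
By (2), every fair policy has ratio at least $\Sigma/(1+\gamma+\gamma\Sigma)=(1-o(1))L$. The instance has $O(LK^{2L}\Lambda^L)=\exp((1+o(1))L\ln L)$ candidates. So $L=(1-o(1))\ln n/\ln\ln n$ is possible with at most $n$ candidates.

**(c)** Take $H=M=1$, and geometric levels from $\tau_1=\epsilon\ln(1/\epsilon)$ to $\tau_L=1/2$. An $\epsilon$-balanced policy has $\delta_j\le\epsilon r_j/(1-\epsilon)$ and $\delta_L\le\epsilon$. For $\epsilon<1/4$, inequality (2) shows that its ratio is at least
$$\frac{\big(1-\frac{3\epsilon}{1-\epsilon}\big)\Sigma}{1+\gamma+\gamma\Sigma+2/\ln(1/\epsilon)} .$$
For large $L$ and $\Lambda$, this is $(1-o(1))\ln(1/\epsilon)$. ∎

### A.5 Proof of Proposition 5.3

Let $h=\lceil\log_2n\rceil$ and $D=(t+1)(h+1)$. Start from $z_{is}=x_i^s-x_i^{s-1}$, the fraction of candidate $i$ assigned to slot $s$.

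For each dyadic interval $I$ of slots, we track the sums $\sum_i\sum_{s\in I}w_iz_{is}$ for the following weights. One sum has $w_i=1$ for everyone. For each group $g$, another has $w_i=p_i/\max_{i'\in g}p_{i'}$ on $g$ and zero elsewhere. The coefficients of any one variable total at most $D$.

Suppose $F>0$ variables are fractional. At most $F/2$ of the equations $\sum_sz_{is}=1$ involve them. Fewer than $F/2$ tracked sums have coefficients totaling more than $2D$ on them. So we can move the fractional variables, preserving these equations and sums, until one reaches 0 or 1. Repeat until all are integral. Once a sum is no longer preserved, it changes by at most $2D$ in total.

Rank the candidates by their assigned slots, breaking ties arbitrarily. The candidates in slots $1,\dots,k$ form a prefix $T_k$, and these slots are a disjoint union of at most $h+1$ dyadic intervals. So $|T_k|$ and each weighted group total of $T_k$ are within $2D(h+1)$ of their values under $x^k$. The prefixes $T_k$ and $\sigma_k$ differ in at most $2D(h+1)$ candidates. Adding the two errors and rescaling gives the claim. ∎

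## B Proof of Theorem 6.1

### B.1 Upper Bounds

Let $\tau_j=4^{j-L}$ for $j=1,\dots,L$, with $L$ large enough that $\tau_1\le R^*(1)/2$. Choose $v^j\in P$ so that $\tau_jv^j$ is a feasible mass vector of size $C(\tau_j)$. Put $u^j=\max_{i\le j}\tau_iv^i$, coordinatewise.

**Lemma B.1 (Stacking).** The price is at most $8S$ if there are $w^1,\dots,w^L\in P$ with
$$\sum_{i\le j}\tau_iw^i\le S\,u^j\qquad\text{for all }j. \tag{3}$$

*Proof.* The vectors $y^j=\frac1S\sum_{i\le j}\tau_iw^i$ form a fair chain, and $y^j\le u^j\le\mu$. The size of $y^j$ is at most $\sum_c\phi_c(u^j_c)\le\sum_{i\le j}C(\tau_i)$.

Given $k$, let $\tau=R^*(k)$ and take the largest $j$ with $\tau_j\le\tau/2$. Then $y^j$ has size at most $\frac43\tau_jC(\tau)/\tau\le k$. Its recall is at least $\tau_j/S\ge\tau/(8S)$. Apply Lemma A.1. ∎

**Lemma B.2 (Few Scales).** Let $N$ be the number of cells and $\Delta$ the largest absolute subdeterminant of $A$. Then (3) can be met with $S=O(G\log(2GN\Delta))$.

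*Proof.* Let $\mathcal V$ be the set of positive numbers $z\cdot b$ with $z\in\mathbb Z^G$ and $\|z\|_\infty\le\Delta$. By Cramer's rule, every positive coordinate of a vertex of $P$ is an element of $\mathcal V$ divided by an integer between 1 and $\Delta$.

Put $K=5G\Delta$. Suppose $\mathcal V$ contains $2G$ numbers $\xi_i=z^i\cdot b$ with $\xi_{i+1}\ge K\xi_i$. The $K^{2G}$ sums $\sum_i\alpha_i\xi_i$ with $\alpha_i\in\{0,\dots,K-1\}$ are then distinct. But the vectors $\sum_i\alpha_iz^i$ take at most $(4GK\Delta+1)^G<K^{2G}$ values, a contradiction. Covering $\mathcal V$ greedily from below therefore uses fewer than $2G$ intervals $[\xi,K\xi)$.

Write $v^j$ as a convex combination of at most $N$ vertices. Delete those with weight below $1/(2N)$ and renormalize. This gives $w^j\in P$ with $w^j\le2v^j$. Every positive coordinate of every $w^j$ lies in one of the enlarged intervals $[\xi/(2N\Delta),K\xi]$. Together these meet $O(G\log(2GN\Delta))$ dyadic ranges $[2^a,2^{a+1})$.

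Fix a cell $c$, an index $j$ and a dyadic range. Consider the indices $i\le j$ with $w^i_c$ in that range, and let $i^*$ be the last. Their terms in (3) sum to at most
$$\tfrac43\tau_{i^*}\cdot2w^{i^*}_c\le6u^j_c .$$
Summing over the ranges proves the lemma. ∎

For $t\ge3$, we have $N\le2^G$, and Hadamard's inequality gives $\Delta\le t^{G/2}$. So the price is $O(G^2\log t)$. For $t=2$, the matrix $A$ is the incidence matrix of a bipartite graph. Then $\Delta=1$ and $N\le G^2$, so the price is $O(G\log G)$. The remaining upper bound comes from the next lemma.

**Lemma B.3 (Two Attributes).** If there are two attributes and one has at most $m$ values, then (3) can be met with $S=7Gm$.

*Proof.* **Duality.** By separation, it suffices to prove the following for all nonnegative vectors $\lambda^1,\dots,\lambda^L$ indexed by cells, where $\ell^j=\sum_{i\ge j}\lambda^i$:
$$\sum_j\tau_j\min_{w\in P}\ell^j\cdot w\ \le\ 7Gm\sum_j\lambda^j\cdot u^j. \tag{4}$$
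For $\theta\ge0$, let $j(c)$ be the last index $j$ with $\ell^j_c>\theta$. Put $W_\theta=\sum_cu_c^{j(c)}$, omitting cells with no such index. Then $\int_0^\infty W_\theta\,d\theta=\sum_j\lambda^j\cdot u^j$.

**Reduction to cuts.** View each cell as an arc from its row to its column. Rows have supplies $b_g$ and columns have demands $b_g$. For a set $X$ of groups, let $\bar b(X)$ be its supply minus its demand.

Call $X$ *$j$-closed* if no arc with $\ell^j_c\le\theta$ leaves it. These sets are closed under union and intersection, and every $(j+1)$-closed set is $j$-closed. Since $v^j$ ships all supply, every $j$-closed set satisfies
$$\bar b(X)\le\varepsilon_j:=W_\theta/\tau_j. \tag{5}$$

Let $X_j$ maximize $\bar b$ among the $j$-closed sets, and put $f_j(\theta)=\bar b(X_j)\ge0$. By max-flow min-cut, $f_j(\theta)$ is the supply that cannot be shipped on arcs with $\ell^j_c\le\theta$.

Raise $\theta$ from zero, and maintain a maximum shipment by augmenting along simple paths. Each path has at most $m$ forward arcs, so a unit added at threshold $\theta$ costs at most $m\theta$. Hence
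$$\min_{w\in P}\ell^j\cdot w\le m\int_0^\infty f_j(\theta)\,d\theta .$$
To prove (4), it now suffices to show that $\sum_j\tau_jf_j(\theta)\le7GW_\theta$ for each fixed $\theta$.

**Counting splits.** Let $\mathcal L_j$ be generated under union and intersection by $X_j,\dots,X_L$, the empty set and the set of all groups. Its members are $j$-closed.

We claim that $\bar b\ge-4\varepsilon_j$ on $\mathcal L_j$. We use downward induction, starting from $\mathcal L_{L+1}$, on which $\bar b=0$. Every member of $\mathcal L_j$ has the form $Y\cup(Y'\cap X_j)$ with $Y\subseteq Y'$ in $\mathcal L_{j+1}$. Its value is
$$\bar b(Y)+\bar b(Y')+\bar b(X_j)-\bar b(Y'\cup X_j)-\bar b(Y\cap X_j).$$
The first two terms are each at least $-\varepsilon_j$, by induction and $\tau_{j+1}=4\tau_j$. The third is nonnegative. The last two are each at least $-\varepsilon_j$ by (5). This proves the claim.

The sets $X_j,\dots,X_L$ partition the groups into atoms. Each atom is the difference of two nested members of $\mathcal L_j$, so it has $|\bar b|\le5\varepsilon_j$. Let $U_j$ be the sum of $|\bar b|$ over these atoms, with $U_{L+1}=0$.

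If $X_j$ splits $n_j$ atoms of the partition generated by $X_{j+1},\dots,X_L$, then $U_j\le U_{j+1}+10n_j\varepsilon_j$. Also $\sum_jn_j<G$. Since the total of $\bar b$ is zero, $f_j(\theta)\le U_j/2$. Therefore
$$\sum_j\tau_jf_j(\theta)\le5\sum_in_i\varepsilon_i\sum_{j\le i}\tau_j\le\tfrac{20}3GW_\theta.\qquad∎$$

### B.2 Lower Bound for Two Attributes

Let $L=G-2$. Use rows $0,\dots,L-1$ and columns $\mathsf a,\mathsf o$. For small $\theta>0$, give row $0$ mass $1+\theta^L$ and row $i\ge1$ mass $\theta^i$. Give column $\mathsf a$ mass 1 and column $\mathsf o$ mass $\sum_{i=1}^L\theta^i$. Every solution of $Av=b$ satisfies
$$v_{0\mathsf o}=\theta^L+\sum_{i\ge1}v_{i\mathsf a}.$$
Let $Q=(0,\mathsf o)$, and let $E_j$ contain all cells except $(i,\mathsf o)$ for $i\ge j$. Then $q_j=\sum_{i=j}^L\theta^i$. Lemma A.2 and $\theta\to0$ give the bound $L=G-2$. ∎

### B.3 Lower Bound for Three or More Attributes

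We may assume $G\ge9$, since the price is always at least 1. Let $s=2^r$ be the largest power of two not exceeding $\min\{t/3,G/9\}$, and let $B=\lfloor G/(9s)\rfloor$. Then $sB\ge G/18$. Since $G\ge2t$, we also have $s\ge t/9$, and so $r+4\ge\log_2t$.

We use coordinates $(\beta,\omega)$ with block $\beta\in\{1,\dots,2B\}$ and $\omega\in\{\pm1\}^r$. Blocks $1,\dots,B$ form the *amplifier*. The other $sB$ coordinates are *demands*, numbered $d=1,\dots,sB$. A 0/1 vector is *thin* if it has at most one 1 for each $\omega$.

**Lemma B.4 (Doubling Sequence).** There are $J\ge sB(r+4)/8$ thin vectors $a_1,\dots,a_J$ supported on the amplifier, and a vector $z$, with $z\cdot a_1>0$ and $z\cdot a_i\ge2z\cdot a_{i-1}$ for all $i\ge2$.

*Proof.* For $T\subseteq\{1,\dots,r\}$, let $\chi_T(\omega)=\prod_{l\in T}\omega_l$. For each integer $0\le i<\max\{1,|T|/2\}$, choose $4^i$ points of $\{\pm1\}^T$ whose coordinates have product $+1$. For $\beta\le B$, let $a_{\beta,T,i}$ indicate the coordinates $(\beta,\omega)$ for which $\omega$ restricts to a chosen point.

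Within block $\beta$, this vector is orthogonal to $\chi_{T'}$ unless $T'\subseteq T$. Its inner product with $\chi_T$ is $4^i2^{r-|T|}$.

Give the pairs $(\beta,T)$ distinct integer labels $\nu(\beta,T)$, with subsets before supersets within each block. Put $z(\beta,\omega)=\sum_TK^{\nu(\beta,T)}\chi_T(\omega)$. As $K\to\infty$,
$$z\cdot a_{\beta,T,i}=(1+o(1))\,4^i2^{r-|T|}K^{\nu(\beta,T)} .$$
Ordering the vectors by $\nu$ and then by $i$ gives the doubling property for large $K$. Their number is at least $B\sum_T(|T|+2)/4=sB(r+4)/8$. ∎

**Attributes.** For each $\omega$, create three attributes with values $0,1,\dots,2B$. This uses $3s\le t$ attributes and $3s(2B+1)\le G$ groups. A value names the block that has a 1 at $\omega$, with 0 meaning none. A cell is thus a triple $(a,a',a'')$ of thin vectors. Define
$$\Phi(v)=\sum_{c=(a,a',a'')}v_c\,(a-a'-a'').$$

The vector $Av$ determines, and is determined by, the four sums $\sum v_c$, $\sum v_ca$, $\sum v_ca'$ and $\sum v_ca''$. In particular, it determines $\Phi(v)$.

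Call $(0,0,0)$, $(\mathbf 1_l,\mathbf 1_l,0)$ and $(\mathbf 1_l,0,\mathbf 1_l)$, for all coordinates $l$, the *background cells*. They contribute zero to $\Phi$. If $\Phi(v)=\Phi(v')$, then $A(v-v')$ is a real combination of background columns. Indeed, the second and third types match the last two sums, and $(0,0,0)$ matches the total.

**Stages.** Put $a_0=0$. Besides the background, we use

- the bottleneck $Q=(0,a_J,0)$;
- converters $(a_l,a_{l-1},a_{l-1})$ for $1\le l\le J$;
- service cells $(a_l,\mathbf 1_d,0)$ for $0\le l\le J$ and each demand $d$.

The stages are the pairs $(d,i)$ with $1\le i\le J$, ordered by increasing $d$ and then by decreasing $i$. The background, the converters and $Q$ are always available. At stage $(d,i)$, the service cell $(a_l,\mathbf 1_{d'},0)$ is available if $d'<d$, or if $d'=d$ and $l\ge i$, or if $l=J$. These sets of cells are nested.

**The bottleneck at each stage.** Fix a small $\theta>0$. We minimize $v_Q$ over $v\ge0$ supported on the available cells, subject to
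$$\Phi(v)=-\sum_d\theta^d\mathbf 1_d. \tag{6}$$

Let $\mathcal K$ be the cone generated by the vectors $a_l-2a_{l-1}$. It contains every $a_l$, and every $a_l-a_i$ with $l\ge i$. Define
$$\eta_i=\min\{\eta:\eta a_J-a_i\in\mathcal K\}.$$
Then $\eta_i\le1$. Also $\eta_i>0$, because $z$ is nonnegative on $\mathcal K$ and positive on $a_1,\dots,a_J$. For $i\ge2$, the identity
$$\tfrac12\eta_ia_J-a_{i-1}=\tfrac12(\eta_ia_J-a_i)+\tfrac12(a_i-2a_{i-1})$$
shows that $\eta_{i-1}\le\eta_i/2$.

On the demand coordinates, (6) says that the service cells of $d'$ have total mass $\theta^{d'}$. On the amplifier, it then implies at stage $(d,i)$ that
$$\Big(v_Q-\sum_{d'>d}\theta^{d'}\Big)a_J-\theta^da_i\in\mathcal K .$$
Hence the minimum of $v_Q$ is at least
$$q_{d,i}=\theta^d\eta_i+\sum_{d'>d}\theta^{d'}.$$
This value is attained by serving earlier demands through $a_0$, demand $d$ through $a_i$ and later demands through $a_J$, and adding the required converters.

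**Conclusion.** Let $v^1$ be the minimizer for the first stage. Let $b$ be $Av^1$ plus a large multiple of every background column. Every solution of $Av=b$ satisfies (6). Conversely, the minimizer for each stage becomes a solution of $Av=b$ after adding nonnegative background masses. So the numbers $q_{d,i}$ are exactly those of Lemma A.2.

As $\theta\to0$, the ratio of each $q_{d,i}$ to its predecessor tends to a limit of at most $1/2$. There are $sBJ$ stages, so the supremum of the price is at least
$$\frac{sBJ}2\ge\frac1{16}\Big(\frac G{18}\Big)^2\log_2t.\qquad∎$$

## C Proof of Proposition 6.2

Let the second group be a single candidate who has every positive grade with equal positive probability. Grade-fairness then says that all positive grades have the same recall in the first group, and that this candidate is reviewed with that probability.

**Unrestricted grades.** Take an instance from Theorem 5.2(a) with $M=2$ as the first group. Create one grade for each of its rows and columns. Give candidate $i$ the grades of its row and of its column with probability $p_i/2$ each. Grade-fairness is now equivalent to the original fairness.

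The new benchmark at cutoff $k+1$ is at least the old benchmark at $k$. By Lemma A.1 and $k+1\le2k$, the top $k+1$ of any grade-fair policy has recall at most that of the top $2k$ of one fair policy for the old instance. So the regret is at least $1/e-\eta$. The proof of Theorem 5.1(a) gives the matching upper bound.

**Two positive grades.** We again measure masses in a sufficiently small unit. The first group consists of

- for $j=1,\dots,L$, a type $j$ of $\Lambda^j$ identical candidates, with total grade-1 mass $K^j$ and grade-2 mass $K^j-1$;
- one candidate $Q$ with grade-2 mass 1;
- a type $L+1$ of $\Lambda^{L+1}$ identical candidates, with total grade-2 mass $L-1$.

Both grades have the same total mass. If $f$ denotes the selected fraction of each type, fairness reads
$$\sum_{j\le L}f_j=f_Q+(L-1)f_{L+1}.$$
At cutoff $k_j=\Lambda^j+2$, the benchmark can select $Q$ and all of type $j$, obtaining grade-1 mass $K^j$.

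Now take grade-fair policies along a subsequence $\Lambda\to\infty$ on which the fractions at all $k_j$ converge. In the limit, types above $j$ are not selected at $k_j$, and $\sum_{j\le L}f_j\le1$ at $k_L$. Some $j$ therefore has $f_j\le1/L$ at $k_L$, and hence also at $k_j$. The grade-1 mass at $k_j$ is then at most $K^j/L+K^{j-1}$. Letting $K\to\infty$ shows that the supremum of the price is at least $L$, and $L$ is arbitrary. ∎
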